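# From Acceleration to Impossibility: A Phase Transition for Server-Side Calibration of Step Asynchronism in Strongly Convex Federated Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When federated clients with heterogeneous data run different numbers of local steps, the averaged model misses the global optimum. We ask whether the server alone can remove this error. Clients run exact gradient descent with a constant learning rate $\eta\le 1/(2L)$ on $L$-smooth, $\mu$-strongly convex losses and return only their last iterates. The server chooses each starting point and any step count at or above a client-specific minimum. Let $K$ be the largest minimum and $\kappa=L/\mu$. We prove a phase transition in $\eta LK$. If $\eta LK\le4$, a server reaches accuracy $\varepsilon$ in $O(\sqrt\kappa\log(2\kappa)\log(1/\varepsilon))$ rounds in every dimension, with a very large absolute constant. Suppose instead that $\eta LK$ exceeds another absolute constant, that $\kappa\ge4$, and that half of $M$ equally weighted clients have minimum $K$. Then no server, even a randomized one, improves the worst-case distance error of normalized averaging by more than a constant factor in a dimension-independent number of rounds. A deterministic server needs $\Omega(d/M)$ rounds in dimension $d$. This happens although the possible replies determine every local gradient uniquely.

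## 1 Introduction

Federated learning (FL) trains a shared model on devices that differ in both data and speed [2]. To keep all of them busy, one lets faster devices take more local steps. Wu et al. [1] call this *step asynchronism*. On heterogeneous data it leads to *objective inconsistency*: training settles at a point other than the intended minimizer [1], [3].

The remedy of [1], FedaGrac, calibrates the local updates and treats fast and slow nodes differently. A slow node's reference gradient is computed from its final model, whereas a fast node must also upload its first gradient. This distinction was selected by experiment, and it raises a basic question. *When do final models suffice to remove objective inconsistency, and when must the clients supply something more?*

At first sight they always suffice. Runs of lengths $k$ and $k+1$ from the same point differ by one gradient step, and every point is the end of some run. Thus unequal step counts expose all local gradients. The difficulty is to steer a run to the point where its gradient is needed. We show that steering is possible at a dimension-free cost for short runs, and that for long runs neither steering nor any other strategy works at such a cost.

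**Table 1.** Rounds needed from final models alone. The lower bounds assume $\kappa\ge4$ and that half of the equally weighted clients have minimum $K$.

| Regime | Goal | Rounds |
|---|---|---|
| $\eta LK\le4$ | any accuracy $\varepsilon$ | $O(\sqrt\kappa\log(2\kappa)\log(1/\varepsilon))$ |
| $\eta LK\ge C_0$, deterministic server | beat normalized averaging by a large constant | $\Omega(d/M)$ |
| $\eta LK\ge C_0$, randomized server | the same | unbounded as $d\to\infty$ |

Our contributions, all for the model of Section 3, are as follows.

1. We prove the lower bounds of Table 1. They allow unlimited server memory and computation, personalized starting points, and adaptively chosen step counts. To our knowledge, earlier non-vanishing error bounds for local training concern particular aggregation rules or families of rules.
2. We give a server-only algorithm, FedAim, that converges exactly at an accelerated rate whenever an explicit angle $\theta\approx\eta K(L-\mu)/2$ is less than $\pi$.
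3. We determine the dimension-free minimax squared distance on both sides of the transition. It is zero in the first regime of Table 1 and $\Theta(\zeta^2\min\{\eta K,1/\mu\}/\mu)$ in the second, where $\zeta$ measures data heterogeneity.
4. We show that one fast client suffices to prevent dimension-free exact convergence, and that the constant $\pi$ cannot be replaced by any number above $2\pi$.

Section 2 reviews related work. Section 3 gives the model and the lower bound. Section 4 presents FedAim, Section 5 analyzes convergence, and Section 6 concludes. The appendices contain the proofs.

## 2 Related Work

**Data heterogeneity.** The bias of FedAvg has been studied through surrogate objectives on quadratics [9], algorithm-specific lower bounds [4], [10], and expansions in the learning rate [11]. Wang [12] finds the exact trade-off between bias and conditioning for spectral filters on quadratics. These results leave room for a server that combines many replies in a more elaborate way. SCAFFOLD [4], FedLin [5] and ProxSkip [6] remove client drift by changing the local update. Server optimizers [7] and relaxed initialization [8], used with constant-rate local gradient descent, fit our protocol. Charles and Rush [13] show that repeated gradient steps need not form a gradient field. Our construction exploits this freedom.

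**Computational heterogeneity.** FedNova [3] corrects the weights distorted by unequal step counts, and FedaGrac [1] adds calibration. Lower bounds for general distributed methods, with equal [14] or unequal [15] speeds, give the method access to local gradients at points of its choice. They therefore vanish as training continues.

**Techniques.** We use resisting oracles [16] and conditioning on queries to a rotationally invariant instance, as in [17]. Moving a Hilbert space onto a proper subspace of itself through an auxiliary copy is a classical Hilbert-hotel idea, related to Kuiper's theorem [18]. Our contribution is to realize such moves exactly by discrete gradient descent on one strongly convex function, for every starting point. FedAim combines the method of continuity [19] with Nesterov's method [20].

## 3 Preliminary and Problem Formulation

There are $M\ge2$ clients with positive weights $\omega_i$ summing to one. The goal is to find the minimizer $x_*$ of
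$$F(x)=\sum_{i=1}^M\omega_iF_i(x),\qquad x\in\mathbb R^d .$$
Fix $0<\eta\le1/(2L)$ and write $\Phi_i(x)=x-\eta\nabla F_i(x)$.

**Local training with step asynchronism.** Client $i$ has a minimum workload $K_i\ge1$, and $K=\max_iK_i$. Each round has three parts.

- **(Pull):** Client $i$ receives its own point $y$ and an integer $k\ge K_i$.
- **(Update):** It takes $k$ gradient steps from $y$.
- **(Push):** It returns $\Phi_i^k(y)$.

A *server* is any measurable, possibly randomized, rule that chooses these requests from earlier replies and outputs $\hat x$ after $T$ rounds. It knows all numerical parameters and computes with exact real numbers. Letting it choose the step counts only strengthens a lower bound.

**Assumptions.** Fix $0<\mu<L$, $\zeta>0$ and $D\ge\zeta/\mu$.

**Assumption 1 (Smoothness and strong convexity).** Each $F_i$ is $L$-smooth and $\mu$-strongly convex.

**Assumption 2 (Heterogeneity and initial distance).** $\|\nabla F_i(x_*)\|\le\zeta$ for every $i$, and $\|x_*\|\le D$.

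Define
$$\mathcal E_{T,d}=\inf_{\text{servers}}\ \sup_{\text{instances on }\mathbb R^d}\mathbb E\|\hat x-x_*\|^2,\qquad \mathcal E=\lim_{T\to\infty}\sup_d\mathcal E_{T,d}.$$
Thus $\mathcal E=0$ exactly when some convergence rate holds in all dimensions.

**Key factor that makes inconsistency irreparable.** Long local runs can hide the optimum from every server.

**Theorem 1 (Lower bound).** *There are absolute constants $C_0,c_0>0$ with the following property. Suppose $L\ge4\mu$ and $\eta LK\ge C_0$. Let $M$ be even and $\omega_i=1/M$, and let at least half of the clients have $K_i=K$. Let $T\ge1$, and suppose that either*

*(a) the server is deterministic and $d\ge40MT$, or*

*(b) the server is randomized and $d\ge M(2T+2)^{4T+6}$.*

*Then some instance satisfying Assumptions 1 and 2 has*
$$\mathbb E\|\hat x-x_*\|^2\ \ge\ c_0\,\frac{\zeta^2}{\mu}\min\Big\{\eta K,\frac1\mu\Big\}.\tag{1}$$

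*Proof.* See Appendix A. ∎

**Remark.** The right side of (1) does not decrease with $T$. By strong convexity, the expected objective gap is at least $\mu/2$ times this quantity. The remaining clients may have any minimum workloads up to $K$, including $K_i=1$. Since the instance has exact gradients, the bound also applies to classes that allow gradient noise of bounded variance.

## 4 FedAim Algorithm

FedAim chooses each starting point so that the local run ends near the server's current model. Put
$$s=1-\frac{\eta(L+\mu)}2,\qquad \rho=\frac{\eta(L-\mu)}{2s},\qquad \theta=K\arcsin\rho,\qquad \Lambda=(1-\rho)^{-K}.$$
The angle $\theta$ bounds how far $K$ local steps can rotate the difference between two models. Let $\Psi_i=s^{-K_i}\Phi_i^{K_i}$. One round evaluates each $\Psi_i$ at one point.

**Algorithm 1: FedAim** (for $\theta<\pi$)

Set $\beta=\kappa^{-1/2}$, $n=\lceil10\Lambda^2/\cos(\theta/2)\rceil$, $Q=\lceil\log_2(20\kappa)\rceil$ and $x_0=v_0=y_1=\dots=y_M=0$. For $l=0,1,\dots$:

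1. Set $z_l=(x_l+\beta v_l)/(1+\beta)$.
2. For all clients in parallel, repeat $Q$ times: $y_i\leftarrow\mathrm{Halve}_i(n,y_i,s^{-K_i}z_l)$.
3. Obtain $u_i=\Phi_i^{K_i}(y_i)$ and $u_i'=\Phi_i^{K_i+1}(y_i)$.
4. Set $G=\sum_i\omega_i(u_i-u_i')/\eta$.
5. Set $x_{l+1}=z_l-G/L$ and $v_{l+1}=(1-\beta)v_l+\beta z_l-\beta G/\mu$.

The subroutine $\mathrm{Halve}_i(j,y,b)$ returns $b$ if $j=0$. Otherwise it computes $b'=b-(\Psi_i(y)-y)/n$ and returns
$$\mathrm{Halve}_i\big(j-1,\ \mathrm{Halve}_i(j-1,y,b'),\ b'\big).$$

### 4.1 Calibrating the starting point

Line 2 approximately solves $\Phi_i^{K_i}(y_i)=z_l$. When $\theta>\pi/2$, the angle bound no longer ensures that moving $y_i$ against the residual helps. However, as long as $\theta<\pi$, no difference of models is reversed. All maps on the segment from the identity to $\Psi_i$ then keep distinct points well separated. The subroutine follows this segment in $n$ increments.

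### 4.2 Estimating the global orientation

Line 4 gives $G=\sum_i\omega_i\nabla F_i(u_i)$ exactly. Its error as an estimate of $\nabla F(z_l)$ is at most $L\max_i\|u_i-z_l\|$, which Line 2 drives to zero. All state is kept on the server.

## 5 Theoretical Convergence Analysis

### 5.1 Short local runs

**Theorem 2 (Exact accelerated convergence).** *Under Assumptions 1 and 2, suppose $\theta<\pi$. Each iteration of Algorithm 1 uses at most $Q2^n$ rounds, and*
$$F(x_l)-F(x_*)\le L\Big(D+\frac\zeta\mu\Big)^2\Big(1-\frac1{4\sqrt\kappa}\Big)^{2l}.$$
*Here $n\le\lceil10e^8/\cos(\theta/2)\rceil$. If $\theta\le2/5$, the conclusion also holds with $n=1$.*

*Proof.* See Appendix B. ∎

**Remark.** Since $\rho\le\frac23\eta L\le\frac13$, we have $\theta\le0.7\,\eta LK$. Hence $\eta LK\le4$ gives the rate in Table 1. Outside the case $n=1$, the factor $2^n$ is far too large for practical use. Its role is to locate the transition.

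If the system imposes the step counts, it suffices that each client uses both $K_i$ and $K_i+1$ in every window of $W$ rounds. The server repeats each request, at the cost of a factor $W$.

### 5.2 Long local runs

Let $\tau_i=(1-(1-\eta\mu)^{K_i})/\mu$ and $\bar\tau=(\sum_i\omega_i/\tau_i)^{-1}$. *Normalized averaging* is the following variant of FedNova [3]:
$$x_{t+1}=\sum_i\frac{\bar\tau\omega_i}{\tau_i}\,\Phi_i^{K_i}(x_t),\qquad x_0=0.$$
For equal workloads it is FedAvg.

**Theorem 3 (Upper bounds for all workloads).** *Under Assumptions 1 and 2:*

*(a) normalized averaging satisfies*
$$\|x_T-x_*\|^2\le(1-\mu\bar\tau)^TD^2+\frac{\zeta^2}\mu\sum_i\omega_i\min\Big\{\eta K_i,\frac1\mu\Big\};$$

*(b) for every fixed $d$, $\mathcal E_{T,d}\to0$ as $T\to\infty$.*

*Proof.* See Appendix C. ∎

Theorems 1, 2 and 3(a) give the phase transition.

**Corollary 3.1.** *Let $L\ge4\mu$, let $M$ be even with equal weights, and let at least half of the clients have $K_i=K$. Then $\mathcal E=0$ if $\eta LK\le4$, whereas*
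$$c_0\frac{\zeta^2}\mu\min\Big\{\eta K,\frac1\mu\Big\}\le\mathcal E\le\frac{\zeta^2}\mu\min\Big\{\eta K,\frac1\mu\Big\}\qquad\text{if }\eta LK\ge C_0.$$

**Remark.** By Theorem 3(b), the limits in $T$ and $d$ do not commute above the transition. The replies contain the required information, but the number of rounds needed to extract it grows with the model.

### 5.3 Location of the transition

**Theorem 4 (One fast client).** *Let $M\ge2$ and the positive weights be arbitrary.*

*(a) If $L\ge4\mu$ and $\eta LK\ge C_0$, then $\mathcal E>0$.*

*(b) For every $\theta_0>2\pi$ there is $\kappa_0>1$ such that $\mathcal E>0$ whenever $1<\kappa\le\kappa_0$ and $\theta\ge\theta_0$.*

*Proof.* See Appendix D. ∎

**Remark.** These results support the asymmetry proposed in [1]. If a client uploads its first gradient, the server can send it $z_l$ and use that gradient in Line 4. Theorem 2 then needs $\theta<\pi$ only for the other clients. Thus slow clients need upload nothing extra, while a sufficiently fast client must change its message or its local training. For this purpose, and for $\kappa\ge4$, the boundary between slow and fast is of order $1/(\eta L)$ steps, whatever the average workload.

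## 6 Conclusion

For smooth strongly convex losses and plain local gradient descent, the power of the server depends on the length of local training. Short runs permit exact, accelerated convergence. Under the conditions of Theorem 1, long runs make normalized averaging optimal in distance, up to a constant, among dimension-free methods. We have not determined the exact threshold or computed $C_0$. A polynomial dimension bound for randomized servers, and upper bounds with gradient noise, also remain open.

## References

[1] F. Wu, S. Guo, H. Wang, H. Zhang, Z. Qu, J. Zhang, and Z. Liu, "From deterioration to acceleration: A calibration approach to rehabilitating step asynchronism in federated optimization," arXiv:2112.09355.

[2] H. B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[3] J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor, "Tackling the objective inconsistency problem in heterogeneous federated optimization," NeurIPS, 2020.

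[4] S. P. Karimireddy et al., "SCAFFOLD: Stochastic controlled averaging for federated learning," ICML, 2020.

[5] A. Mitra, R. Jaafar, G. J. Pappas, and H. Hassani, "Linear convergence in federated learning: Tackling client heterogeneity and sparse gradients," NeurIPS, 2021.

[6] K. Mishchenko, G. Malinovsky, S. Stich, and P. Richtárik, "ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!," ICML, 2022.

[7] S. Reddi et al., "Adaptive federated optimization," ICLR, 2021.

[8] Y. Sun, L. Shen, and D. Tao, "Understanding how consistency works in federated learning via stage-wise relaxed initialization," NeurIPS, 2023.

[9] Z. Charles and J. Konečný, "Convergence and accuracy trade-offs in federated learning and meta-learning," AISTATS, 2021.

[10] M. Glasgow, H. Yuan, and T. Ma, "Sharp bounds for federated averaging (local SGD) and continuous perspective," arXiv:2111.03741.

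[11] P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov, and E. Moulines, "Refined analysis of federated averaging and federated Richardson-Romberg," arXiv:2412.01389.

[12] M. Wang, "Faster to the wrong answer: The price of local updates in federated optimization," arXiv:2611.24057.

[13] Z. Charles and K. Rush, "Iterated vector fields and conservatism, with applications to federated learning," arXiv:2109.03973.

[14] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," NeurIPS, 2015.

[15] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," arXiv:2305.12387.

[16] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[17] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," STOC, 2018.

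[18] N. H. Kuiper, "The homotopy type of the unitary group of Hilbert space," *Topology*, vol. 3, 1965.

[19] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, 2001, Section 5.2.

[20] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[21] L. C. Evans, *Partial Differential Equations*, 2nd ed., AMS, 2010, Section 3.2.

## Appendix A: Proof of Theorem 1

We first construct a loss whose gradient descent carries out prescribed moves between orthogonal subspaces. We then arrange the moves so that a certain direction, present in the optimum, never appears in a reply.

### A.1 Gradient descent that performs prescribed turns

Let $\mathcal H$ be a real Hilbert space. A *turn* is an operator $J$ that is isometric on a closed subspace $A$, vanishes on $A^\perp$, and satisfies $JA\perp A$. We allow $J=0$. Since $J^2=0$ and $JJ^*J=J$, the space
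$$\mathcal A(J)=\operatorname{span}\{I,J,J^*,J^*J,JJ^*\}$$
is an algebra. Call $P\in\mathcal A(J)$ *complete* if $PA\subseteq JA$. In that case $Pa$ is a multiple of $Ja$ for every $a\in A$.

Fix a smooth nondecreasing function $\Theta$ that equals $0$ on a neighborhood of $(-\infty,0]$ and $\pi/2$ on a neighborhood of $[1,\infty)$. Let $\Theta_1=\max\Theta'$. The function $\frac12\sin2\Theta$ rises from $0$ to $\frac12$ inside $(0,1)$, so some $\chi_0\in(0,1)$ satisfies
$$\Theta'(\chi_0)\cos2\Theta(\chi_0)\ge\tfrac12.$$
For $0\le h\le\frac12$, put $\gamma=\frac{1-h}h\log\frac1{1-h}\in[\log2,1]$, with $\gamma=1$ at $h=0$.

**Lemma 1.** *There are $\epsilon_0,C>0$, depending only on $\Theta$, such that the following holds. Let $0<\epsilon\le\epsilon_0$, $r>0$ and $h=\eta\lambda\in(0,\frac12]$, and let $(J_l)_{l\in\mathbb Z}$ be turns. Define the clock $\chi(x)=\chi_0-\epsilon\log(\|x\|/r)$. There is a $C^1$ function $\varphi$ on $\mathcal H$ with these properties.*

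*(a) $\nabla\varphi(0)=0$, and $\nabla\varphi-\lambda I$ is $\lambda\delta$-Lipschitz, where $\delta=\epsilon\gamma\Theta_1+C\epsilon^2\le\frac12$.*

*(b) Gradient descent with rate $\eta$ from $x_0\neq0$ satisfies*
$$x_k=P_{l'}\cdots P_{l+1}P_l\,x_0,\qquad l=\lfloor\chi(x_0)\rfloor,\quad l'=\lfloor\chi(x_k)\rfloor.\tag{2}$$
*Here $P_j\in\mathcal A(J_j)$ collects the steps taken from the shell $j\le\chi<j+1$, and it is complete for $l<j<l'$. The factors may depend on $x_0$.*

*(c) If $\|x\|=r$ and $J_0^*J_0x=x$, then $\nabla\varphi(x)=ax-bJ_0x$ for scalars $a,b$ with $\lambda\epsilon/4\le b\le\lambda/2$.*

*Proof.* We construct $\varphi$ on one shell. Shift the clock so that $\chi\in[0,1]$, and call the turn $J$. For an angle $\alpha$, let
$$X_\alpha=\cos\alpha\,J^*J+\sin\alpha\,J^*,\qquad Y_\alpha=-\sin\alpha\,J^*J+\cos\alpha\,J^*.$$
For $a\in A$ we have $X_\alpha^*a=\cos\alpha\,a+\sin\alpha\,Ja$, $X_\alpha X_\alpha^*a=a$ and $Y_\alpha X_\alpha^*a=0$. Write $X,Y$ for these operators at $\alpha=\Theta(\chi(x))$. Put $p=Xx$, $q=Yx$ and
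$$\xi=\frac{(\|p\|^2,\|q\|^2,\langle p,q\rangle)}{\|x\|^2}\in[-1,1]^3,\qquad \varphi(x)=\lambda\|x\|^2\Big(\frac12-\epsilon f(\chi,\xi)\Big).$$
It remains to choose the scalar function $f$. Write $f_k=\partial f/\partial\xi_k$.

**The equation for $f$.** Differentiating, with $\nabla\chi=-\epsilon x/\|x\|^2$, shows that one gradient step is $x^+=Bx$, where
$$\begin{aligned}
B&=mI+h\epsilon N\in\mathcal A(J),\qquad m=1-h+h\epsilon c,\\
N&=2f_1X^*X+2f_2Y^*Y+f_3(X^*Y+Y^*X),\\
c&=2f-2\xi\cdot\nabla_\xi f-\epsilon\big[f_\chi+\Theta'(\chi)\big(2\xi_3(f_1-f_2)+(\xi_2-\xi_1)f_3\big)\big].
\end{aligned}$$
We have
$$\langle x,Nx\rangle=2\|x\|^2\,\xi\cdot\nabla_\xi f,\qquad \|Nx\|^2=\|2f_1p+f_3q\|^2+\|f_3p+2f_2q\|^2.$$
Hence $\Sigma=\|Bx\|^2/\|x\|^2$ is a polynomial in $h,\epsilon,\xi,\Theta'(\chi),f,\nabla f$. It equals $(1-h)^2$ when $h\epsilon=0$. The new clock value is $\chi^+=\chi-\frac\epsilon2\log\Sigma$.

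For $a\in A$,
$$BX^*a=(m+2h\epsilon f_1)X^*a+h\epsilon f_3Y^*a.$$
Therefore
$$BX^*_{\Theta(\chi)}A\subseteq X^*_{\Theta(\chi^+)}A\tag{3}$$
holds at every $x$ in the shell, provided that $f$ solves the first-order equation
$$\arctan\frac{h\epsilon f_3}{m+2h\epsilon f_1}=\Theta\Big(\chi-\frac\epsilon2\log\Sigma\Big)-\Theta(\chi).\tag{4}$$
This equation has four independent variables and involves neither $J$ nor $\mathcal H$.

**Solving the equation.** Let $f^0=\gamma\Theta'(\chi)\xi_3$. Regard $(f,\nabla f)$ as free variables in a fixed compact box whose interior contains all values of $(f^0,\nabla f^0)$ for $(\chi,\xi)\in[-2,2]^4$ and $h\in[0,\frac12]$.

For small $|\epsilon|$, the difference of the two sides of (4) is smooth in all variables, including at $h=0$. It vanishes when $h=0$ and when $\epsilon=0$, so it is $h\epsilon$ times a smooth function. At $\epsilon=0$ that function is $(f_3-\gamma\Theta'(\chi))/(1-h)$. By the implicit function theorem, (4) takes the form
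$$f_3=\gamma\Theta'(\chi)+\epsilon H(\chi,\xi,f,f_\chi,f_1,f_2;h,\epsilon)$$
with $H$ smooth.

Impose $f=0$ on $\xi_3=0$ and use characteristics [21], with $\xi_3$ as time. At $\epsilon=0$ they are parallel to the $\xi_3$-axis and give $f^0$. Solutions of ordinary differential equations depend smoothly on parameters. Thus, for small $\epsilon$ and uniformly in $h$, the characteristics issued from $[-2,2]^3\times\{0\}$ exist for $|\xi_3|\le2$. The map from initial point and time to position is $O(\epsilon)$-close to the identity in $C^1$, so it is a diffeomorphism onto a neighborhood of $[0,1]\times[-1,1]^3$. We obtain a solution there, smooth jointly with the parameters, and
$$\|f-f^0\|_{C^2}=O(\epsilon).\tag{5}$$

Near $\chi=0$ and $\chi=1$, the function $\Theta$ is constant, so $f\equiv0$ solves (4). Characteristics issued there carry $(f,\nabla f)=0$ and move by $O(\epsilon)$ in $\chi$. Hence $f$ vanishes near both ends, and the shells join smoothly. Set $\varphi(0)=0$.

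**Verification.** For $k=1,2$, the $k$-th derivatives of $\chi$ and $\xi$ are $O(\epsilon\|x\|^{-k})$ and $O(\|x\|^{-k})$, uniformly in $J$ and $\mathcal H$. Since $\|x\|^2f^0=\gamma\Theta'(\chi)\langle p,q\rangle$, (5) gives
$$\nabla^2\varphi=\lambda I-\lambda\epsilon\gamma\Theta'(\chi)(X^*Y+Y^*X)+O(\lambda\epsilon^2)\qquad(x\ne0).$$
Also $\|X^*Y+Y^*X\|\le1$ and $\nabla\varphi(x)=O(\lambda\|x\|)$. This proves (a).

By (a), each step increases the clock by a positive amount that is at most $\epsilon\log4$. For small $\epsilon$, a full crossing of a shell therefore starts with $\Theta=0$ and ends with $\Theta=\pi/2$. By (3), the product of its step matrices maps $A$ into $JA$. This proves (b).

In (c), $\nabla\varphi(x)\in\mathcal A(J_0)x=\operatorname{span}\{x,J_0x\}$. By (5), $b=\lambda\epsilon(\gamma\Theta'(\chi_0)\cos2\Theta(\chi_0)+O(\epsilon))\ge\lambda\epsilon/4$. Part (a) gives $b\le\lambda/2$. ∎

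### A.2 Turns that hide a direction

Call a product of the form (2) a *long run* if $l'\ge l+4$.

Let the set of *stages* be $\mathbb Z$ or $\{-T,\dots,T\}$. For each stage $j$, take two families of orthonormal basis vectors: a visible family $V_j=\{v_{j,k}:k\ge1\}$ and a hidden family $W_j=\{w_{j,k}:k\ge1\}$. Call $k$ the *label*. Put
$$S_j=W_{j-1}\cup\bigcup_{i\ge j}V_i,$$
omitting families that do not exist. Stage $j$ consists of two turns:

- $J_{2j}$ maps $S_j$ injectively into $W_j$;
- $J_{2j+1}$ maps $w_{j,k}$ to $v_{j,k}$.

All other turns are zero. Set $o=v_{0,1}$ and $w=J_0o\in W_0$.

The *infinite model* has stages $\mathbb Z$ and arbitrary injections. The *finite model* has stages $\{-T,\dots,T\}$. There we put $\ell=2T+2$, number the families in $S_j$ by $a\in\{1,\dots,\ell\}$, and send label $k$ of family $a$ to label $\ell(k-1)+a$. We then keep only labels up to $\ell^{2T}$, and restrict $J_{2j}$ to source labels up to $\ell^{2T-1}$. The finite model has dimension $N_0\le\ell^{2T+2}$.

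**Lemma 2.** *(a) In the infinite model, every long run preserves the closed span $Z$ of the visible vectors. A trajectory of Lemma 1 that starts in $Z$ spans at most $17$ dimensions.*

*(b) In the finite model, there are subspaces $Z_0\subseteq\dots\subseteq Z_T$ with $o\in Z_0$ and $w\perp Z_T$ such that every long run maps $Z_t$ into $Z_{t+1}$ for $t<T$.*

*Proof.* We track the support of a vector by moving a token among basis vectors. In a complete turn, a token at a source $a$ must move to $Ja$. In every other case, a token at $a$ or $Ja$ may end at either of the two. Tokens elsewhere stay fixed. For now, ignore the truncation of labels.

Stage $j$ touches only $S_j\cup W_j$. The family $W_j$ is touched only by turns $2j$, $2j+1$ and $2j+2$. We establish three facts.

*(i) A token that enters a complete stage $j$ outside $W_j$ leaves it outside $W_j\cup\bigcup_{i>j}V_i$.* After turn $2j$ it is outside $S_j$, hence outside all $V_i$ with $i\ge j$. Turn $2j+1$ then moves it from $W_j$ to $V_j$, or leaves it fixed.

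*(ii) At most two stages of a run touch a given token.* Let $j$ be the first. Afterwards the token is in $S_j\cup W_j$, hence outside every $W_i$ with $i>j$. If the run reaches stage $j+2$, then stage $j+1$ was complete. By (i), the token is then outside $S_i\cup W_i$ for all $i\ge j+2$.

*(iii) Suppose $j-1,j,j+1$ are stages. A token that starts a long run outside $W_{j-1}\cup W_j\cup W_{j+1}$ ends it outside $W_j$.* No turn before $2j+2$ touches $W_{j+1}$, so turn $2j+2$ cannot bring the token into $W_j$. Let the run start in stage $j_0$. Since the run is long, stage $j_0+1$ is complete.

- If $j_0>j$, the token never enters $W_j$.
- If $j_0=j$, turn $2j+2$ is complete and removes it from $W_j$.
- If $j_0=j-1$, apply (i) to stage $j$.
- If $j_0\le j-2$ and the run reaches stage $j$, apply (i) to stage $j-1$. The token arrives outside $S_j\cup W_j$, so stage $j$ does not move it. A run that stops earlier never touches $W_j$.

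For (a), invariance follows from (iii). By (i), a trajectory from $Z$ is only rescaled after stage $j_0+1$. Before then it meets at most four turns. Each adds at most four dimensions, because $\mathcal A(J)$ contains $I$ and has dimension at most five.

For (b), let $Z_t$ be spanned by the basis vectors that have label at most $\ell^{2t}$ and lie outside $\bigcup_{|j|\le T-t}W_j$. By (ii), a run multiplies a label by at most $\ell^2$. A token with initial label at most $\ell^{2T-2}$ meets only source–target pairs that survive the truncation. Now (iii) gives the claim. ∎

### A.3 The instance

Fix $\Theta$ and $\epsilon=\epsilon_0$. Set
$$C_0=\frac{16}\epsilon,\qquad\lambda=\max\Big\{2\mu,\frac8{\epsilon\eta K}\Big\},\qquad\vartheta=\sqrt{\frac\mu\lambda},\qquad r=\frac\zeta{3\lambda}.$$
The hypotheses give $2\lambda\le L$. Take $\varphi$ from Lemma 1 with the turns above. Each step advances the clock by at least $\epsilon h/2$, so $K$ steps advance it by at least $4$. Every run of at least $K$ steps from a nonzero point is therefore long.

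On $\mathcal H\times\mathcal H$, with $x=(x',x'')$, define
$$\begin{aligned}
F_{\rm I}(x)&=\varphi(x')+\frac\mu2\|x''\|^2,\\
F_{\rm II}(x)&=\frac\mu2\|x\|^2+\frac\lambda2\|x'-\vartheta x''\|^2-g\langle o,x'\rangle .
\end{aligned}$$
Give $F_{\rm I}$ to $M/2$ clients with $K_i=K$, and $F_{\rm II}$ to the rest. Both functions are $\mu$-strongly convex and $2\lambda$-smooth. For $F_{\rm II}$, both halves of every iterate lie in the span of $o$ and the two halves of the starting point.

Minimizing $F_{\rm I}+F_{\rm II}$ over $x''$ gives $x''=x'/(3\vartheta)$ and leaves
$$\psi(x')=\varphi(x')+\frac12\Big(\mu+\frac{2\lambda}3\Big)\|x'\|^2-g\langle o,x'\rangle .$$
This function is $\lambda$-strongly convex and $3\lambda$-smooth. By Lemma 1(c), we can choose $g$ so that $\nabla\psi(ro)=-brw$. Strong convexity gives $\|x_*'-ro\|\le r/2$. Consequently
$$\|\nabla F_{\rm II}(x_*)\|=\|\nabla F_{\rm I}(x_*)\|\le\Big(\frac32+\frac13\Big)\lambda\cdot\frac{3r}2\le\zeta,\qquad \|x_*\|\le\frac{2r}\vartheta\le\frac\zeta\mu.$$
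Thus Assumptions 1 and 2 hold. Cocoercivity gives
$$br\langle w,x_*'\rangle=\langle\nabla\psi(ro),ro-x_*'\rangle\ge\frac{b^2r^2}{3\lambda},$$
and hence
$$\langle w,x_*''\rangle\ge\Delta:=\frac{\epsilon\zeta}{108\sqrt{\lambda\mu}}.\tag{6}$$
By the choice of $\lambda$, it suffices to prove an error of at least $\Delta^2/2$. Spare coordinates can be added by giving every client the loss $\frac\mu2\|\cdot\|^2$ on them.

### A.4 Deterministic servers

Use the infinite model. Add an infinite-dimensional summand $\mathcal I$ on which all turns vanish. Lemma 2(a) remains true for $Z\oplus\mathcal I$. Let $d'=\lfloor d/2\rfloor$.

We simulate the server on $\mathbb R^{d'}\times\mathbb R^{d'}$ while building a linear isometry $U$ from a growing subspace of $\mathbb R^{d'}$ into $Z\oplus\mathcal I$. Initially $U$ maps one unit vector to $o$.

- When a half of a request or of the output introduces a new orthogonal direction, map that direction to a unit vector of $\mathcal I$ orthogonal to the current range.
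- Compute each reply in $\mathcal H\times\mathcal H$. By Lemma 2(a), both halves lie in $Z\oplus\mathcal I$. Extend the range of $U$ to contain them, using fresh directions of $\mathbb R^{d'}$, and return their preimages.

The vectors $o$ and $x_*'$, the halves of the output, and the halves of all local iterates span at most $18MT+4\le d'$ dimensions. So these extensions are possible, and at the end $U$ extends to an isometry $\mathbb R^{d'}\to\mathcal H$ whose range contains all of them.

Consider the instance $F_i\circ(U\times U)$. Each gradient used in the simulation is proportional to a difference of iterates, so it lies in the range of $U\times U$. The real instance therefore produces the simulated replies. Its minimizer is the preimage of $x_*$, and it satisfies both assumptions. Since $U\hat x''\perp w$, (6) shows that the squared error is at least $\Delta^2$. This proves (a).

### A.5 Randomized servers

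Use the finite model. Put $S=2MT+2$ and $m=2N_0S$. Let $\mathcal H=\mathbb R^{N_0\times m}$ with the Frobenius norm, and let the turns act by left multiplication. In Section A.3, replace $o$ and $w$ by $oe_1^\top$ and $we_1^\top$. The total dimension is $2N_0m\le M(2T+2)^{4T+6}$.

Draw a Haar-distributed orthogonal map $U:\mathbb R^{N_0m}\to\mathcal H$ and use the instance $F_i\circ(U\times U)$. Fix the server's random seed. Reveal $U$ gradually: first the preimage of $oe_1^\top$, then the image of each half of a request or of the output, and the preimage of each half of a reply. Each vector whose image or preimage is revealed is determined by what has already been revealed. Hence $U$ remains conditionally Haar between the orthogonal complements of the revealed subspaces.

In particular, a new orthogonal direction chosen by the server has a uniformly distributed image in the complement of the revealed range. We may generate this image by projecting and normalizing a fresh standard Gaussian matrix. At most $S$ independent matrices $G_1,\dots,G_S$ are needed. Define the linear spaces
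$$\mathcal M_t=\Big\{ze_1^\top+\sum_{a=1}^SA_aG_a:\ z\in Z_t,\ A_a\in\mathbb R^{N_0\times N_0}\Big\}.$$
A long run acts by left multiplication. Whatever its coefficients, Lemma 2(b) shows that it maps $\mathcal M_t$ into $\mathcal M_{t+1}$. The other parts of the replies are linear combinations of revealed vectors. By induction on the rounds, $U\hat x''\in\mathcal M_T$.

Since $w\perp Z_T$, the row vector $w^\top(U\hat x'')$ lies in the span $\mathcal R$ of the rows of $G_1,\dots,G_S$. This is a uniformly random subspace of $\mathbb R^m$ of dimension $m/2$. For the minimizer in $\mathcal H\times\mathcal H$, the row vector $w^\top x_*''$ is deterministic, and it has norm at least $\Delta$ by (6). Therefore
$$\mathbb E\|U\hat x''-x_*''\|^2\ge\mathbb E\operatorname{dist}(w^\top x_*'',\mathcal R)^2\ge\Delta^2/2.$$
Average over the seed and then fix a worst $U$. This proves (b). ∎

## Appendix B: Proof of Theorem 2

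**Geometry of a run.** Drop the client index. The map $\nabla F_i-\frac{L+\mu}2I$ is $\frac{L-\mu}2$-Lipschitz, so
$$\|\Phi(x)-\Phi(y)-s(x-y)\|\le s\rho\|x-y\|.\tag{7}$$
One step thus rotates $x-y$ by at most $\arcsin\rho$. It follows that $\Psi(x)-\Psi(y)$ makes an angle of at most $\theta$ with $x-y$, and
$$\Lambda^{-1}\|x-y\|\le\|\Psi(x)-\Psi(y)\|\le\Lambda\|x-y\|.\tag{8}$$
Since $\rho\le\frac13$ and $K\rho<\pi$, we have $\Lambda\le e^4$.

Let $E=(\Psi-I)/n$ and $\Psi^{(j)}=I+jE$ for $0\le j\le n$. Projecting on the bisector of the angle gives
$$\|\Psi^{(j)}(x)-\Psi^{(j)}(y)\|\ge\Lambda^{-1}\cos(\theta/2)\|x-y\|.\tag{9}$$

**The subroutine.** We claim that $y'=\mathrm{Halve}(j,y,b)$ satisfies $\|\Psi^{(j)}(y')-b\|\le r/2$, where $r=\|\Psi^{(j)}(y)-b\|$. This is clear for $j=0$.

For $j\ge1$ we have $\|\Psi^{(j-1)}(y)-b'\|=r$. By induction, the two inner calls give $\|\Psi^{(j-1)}(y')-b'\|\le r/4$. By (9), $\|y'-y\|\le5\Lambda r/(4\cos(\theta/2))$. As $E$ is $2\Lambda/n$-Lipschitz,
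$$\|\Psi^{(j)}(y')-b\|\le\frac r4+\|E(y')-E(y)\|\le\frac r4+\frac{5\Lambda^2r}{2n\cos(\theta/2)}\le\frac r2.$$
If $\theta\le2/5$, then (7) shows that $\Psi-I$ has Lipschitz constant at most $(1+\rho)^K-1<\frac12$. The claim then holds directly with $n=1$.

A call at level $n$ uses $2^n-1$ rounds. An iteration therefore uses $Q(2^n-1)+2\le Q2^n$ rounds, and Line 2 divides $\|\Phi_i^{K_i}(y_i)-z_l\|$ by at least $20\kappa$.

**The outer iteration.** Let $\mathcal L(x,v)=F(x)-F(x_*)+\frac\mu2\|v-x_*\|^2$. First suppose that $G=\nabla F(z)$, and put $\bar v=(1-\beta)v+\beta z$. Smoothness gives
$$\mathcal L^+\le F(z)-F(x_*)+\frac\mu2\|\bar v-x_*\|^2-\beta\langle G,\bar v-x_*\rangle.$$
Here $\beta(\bar v-x_*)=\beta(z-x_*)+(1-\beta)(z-x)$. Apply strong convexity to the first inner product, convexity to the second, and convexity of the squared norm to $\bar v$. This yields the standard bound $\mathcal L^+\le(1-\beta)\mathcal L$.

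The function $\sqrt{F-F(x_*)}$ is $\sqrt{L/2}$-Lipschitz. An error $e$ in $G$ therefore changes $\sqrt{\mathcal L^+}$ by at most $\|e\|/\sqrt L$. With $p_l=\max_i\|u_i-z_l\|$, we obtain
$$\sqrt{\mathcal L_{l+1}}\le(1-\beta/2)\sqrt{\mathcal L_l}+\sqrt L\,p_l.\tag{10}$$

Set $R=D+\zeta/\mu$ and $q=1-\beta/4$. We prove by induction that
$$\sqrt{\mathcal L_l}\le\sqrt LRq^l,\qquad p_l\le\beta Rq^l/4.$$
Each local minimizer has norm at most $R$, so $\|\Phi_i^{K_i}(0)\|\le2R$. Thus both bounds hold at $l=0$.

If both hold at $l$, then (10) gives the first at $l+1$. Since $\|z_l-x_*\|\le\sqrt{2\mathcal L_l/\mu}$, the residual before the next execution of Line 2 is at most
$$p_l+\|z_{l+1}-z_l\|\le5\sqrt\kappa\,Rq^{l+1}.$$
Dividing by $20\kappa$ gives the second bound. ∎

## Appendix C: Proof of Theorem 3

(a) Smoothness and strong convexity give, for one local step,
$$\|x^+-x_*\|^2\le(1-\eta\mu)\|x-x_*\|^2-2\eta\big(F_i(x^+)-F_i(x_*)\big).$$
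Let $u_i=\Phi_i^{K_i}(x_t)$ and $g_i=\nabla F_i(x_*)$. Unroll this inequality. The value of $F_i$ decreases along the run, and $F_i(u_i)-F_i(x_*)\ge\langle g_i,u_i-x_*\rangle$. Completing the square gives
$$\|u_i-x_*+\tau_ig_i\|^2\le(1-\mu\tau_i)\|x_t-x_*\|^2+\tau_i^2\zeta^2.$$
Average with weights $\bar\tau\omega_i/\tau_i$. Since $\sum_i\omega_ig_i=0$, Jensen's inequality yields
$$\|x_{t+1}-x_*\|^2\le(1-\mu\bar\tau)\|x_t-x_*\|^2+\bar\tau\zeta^2\sum_i\omega_i\tau_i.$$
Sum the recursion and use $\tau_i\le\min\{\eta K_i,1/\mu\}$.

(b) Each $\Phi_i$ is a bijection, because $\eta\nabla F_i$ is a contraction. Inequality (8) holds for every $K$. If $\|\Psi_i(y)-b\|=r>0$, the point $\Psi_i^{-1}(b)$ lies within distance $\Lambda r$ of $y$. That ball has an $r/(2\Lambda)$-net of at most $(1+4\Lambda^2)^d$ points, and one of them has residual at most $r/2$. Replace the subroutine by a search over this net. The outer analysis of Appendix B applies unchanged. ∎

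## Appendix D: Proof of Theorem 4

Assume $K_1=K$. Suppose for now that $\Theta,\epsilon,\lambda$ are chosen so that $\varphi$ satisfies Assumption 1, $\lambda\in[\mu,L]$, and $K$ steps advance the clock by at least $4$.

Work on $\mathcal H$ alone, with $r=(1-\omega_1)\zeta/(3\lambda)$. Let $F_1=\varphi$, and give every other client the loss $\frac\lambda2\|x\|^2-g\langle o,x\rangle$. Choose $g$ so that $\nabla F(ro)=-\omega_1brw$. The function $F$ is $\lambda/2$-strongly convex and $3\lambda/2$-smooth. As in Section A.3,
$$\|x_*\|\le2r,\qquad\langle w,x_*\rangle\ge\omega_1\epsilon r/6.$$
The gradients at $x_*$ have norm at most $3\lambda r$ for client 1, and at most $3\lambda r\omega_1/(1-\omega_1)$ for the others. Thus Assumption 2 holds. The argument of Section A.5 now gives
$$\mathcal E\ge\tfrac12(\omega_1\epsilon r/6)^2>0.$$

For (a), the parameters of Section A.3 meet the requirements.

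For (b), choose $\Theta$ with $4\Theta_1<\theta_0$. This is possible because $\Theta_1$ can be arbitrarily close to $\pi/2$. Let $\lambda=(L+\mu)/2$. For $\kappa$ close to $1$, choose $\epsilon\le\epsilon_0$ so that $\delta=(L-\mu)/(L+\mu)$ in Lemma 1(a). Then $\varphi$ satisfies Assumption 1 and $\rho=h\delta/(1-h)$. Each step advances the clock by at least
$$\epsilon\log\frac1{1-h+h\delta}\ \ge\ (1-2\delta)\frac{\epsilon\gamma h}{1-h}\ \ge\ (1-O(\delta))\frac{\arcsin\rho}{\Theta_1},$$
uniformly in $h\in(0,\frac12]$. Hence $K$ steps advance it by at least $(1-O(\delta))\theta_0/\Theta_1$. This exceeds $4$ once $\kappa_0$ is close enough to $1$. ∎
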